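\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\hL}{\hat\Lambda_n}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\err}{\|\hat\beta_m-\beta^*\|}

\begin{document}
\title[Saturation of Kernel Conjugate Gradient]{Saturation of Kernel Conjugate Gradient for Functional Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the kernel conjugate gradient method and its partial least squares variant are in general not minimax optimal for estimating the slope function of the functional linear model in $L^2$, however they are stopped. Under the standard source, decay and moment conditions, we construct models in which every iterate has error at least $n^{-\alpha/(1+s+2\alpha)-\varepsilon}$, while gradient flow achieves $n^{-\alpha/(1+2\alpha)}$. For regularly spaced spectra, such as that of two functional predictors of different roughness, we find the exact smoothness threshold up to which the method is minimax. Tikhonov regularization remains minimax past this threshold. Beyond it, under one further inequality between the decay exponents, we determine the exact rate of the best iterate.
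\end{abstract}
\maketitle

\section{Introduction}
\noindent
The functional linear regression (FLR) model \cite{RD} relates a real response to a random curve by
\[
Y=\int_S X(t)\beta^*(t)\,dt+\epsilon .
\]
Here $S$ is a compact subset of a Euclidean space, $\E\|X\|_{L^2}^2<\infty$, and the noise $\epsilon$ is independent of $X$. We take $\epsilon$ to be standard normal. The task is to recover the slope function $\beta^*$ in $L^2(S)$ from $n$ independent copies of $(X,Y)$.

Hall and Horowitz \cite{HH} obtained optimal rates with the eigenfunctions of the covariance operator $C$. Yuan and Cai \cite{YC} used a reproducing kernel Hilbert space (RKHS) whose integral operator $T$ is aligned with $C$. Cai and Yuan \cite{CY} removed the alignment for the prediction problem, where only the eigenvalues $\xi_i\asymp i^{-1/s}$ of $\Lambda=T^{1/2}CT^{1/2}$ matter. Source conditions of order $\alpha$ were added in \cite{Zhang,GSS2}.

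The conjugate gradient (CG) method, known in statistics as partial least squares (PLS) \cite{DH}, is a cheap substitute for these estimators. A long series of results indicates that the saving has no statistical price. Suitably stopped, CG is order optimal for every H\"older source condition in deterministic inverse problems \cite{Nem,Hanke}. Optimal or nearly optimal rates are known in kernel regression \cite{BK,LC}, in white noise \cite{HR} and for functional PLS \cite{BCT}, and the prediction risk of the CG path is controlled by that of gradient flow \cite{HRS}. Gupta, Sivananthan and Sriperumbudur \cite{GSS} brought kernel CG to the FLR model. They proved an $L^2$ error bound of order $n^{-\alpha/(1+s+2\alpha)}$ and described it as minimax.

However, the matching lower bound is for the RKHS norm (see \cite[Table 2]{GSS2}). Likewise, the other results on CG just quoted measure the error in a norm built from the operator that generates the Krylov spaces. The $L^2$ norm of a slope function is not such a norm unless $T$ and $C$ are aligned. In this paper we decide whether CG is minimax for this loss, and the answer is negative.

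First, the exponent of \cite{GSS} is sharp for the algorithm but not for the problem. Under the assumptions of \cite{GSS} there are Gaussian models in which \emph{all} iterates have error at least $n^{-\alpha/(1+s+2\alpha)-\varepsilon}$, while linear methods achieve $n^{-\alpha/(1+2\alpha)}$ (Theorem~\ref{thm:worst}). Even a stopping rule that knows $\beta^*$ cannot help. In these models the iteration amplifies the noise along single eigenvectors by a power of $n$.

Second, the failure persists for regular spectra, and there we locate it exactly (Theorem~\ref{thm:threshold}). In terms of an alignment exponent $\theta$, the method of \cite{GSS} is minimax if and only if $2\alpha+\theta\le\frac32-s$, and PLS is minimax if and only if $2\alpha+\theta\le\frac12-s$. Tikhonov regularization is minimax whenever $2\alpha+\theta<2$. Thus CG saturates, and does so before Tikhonov regularization. This already happens for a Sobolev kernel and two stationary predictors of different roughness.

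It has long been known that the shrinkage factors of PLS can exceed one \cite{FF}. Kr\"amer \cite{Kr} pointed out that this alone does not imply a larger risk, because the factors depend on the response. Our lower bounds control these random polynomials at every degree.

Section~\ref{sec:pre} describes the method and its orthogonal polynomials. Section~\ref{sec:main} contains the assumptions, the theorems and their proofs. The lemmas on which these rely are proved in Section~\ref{sec:supp}.

\section{Preliminaries and Notations}\label{sec:pre}
\noindent
Let $T$ be the integral operator on $L^2(S)$ of a continuous reproducing kernel, and let $C=\E[X\otimes X]$. Both have finite trace. A norm without subscript is the norm of $L^2(S)$ or the operator norm. Put
\[
\hat C_n=\frac1n\sum_{i=1}^nX_i\otimes X_i,\quad \hL=T^{\frac12}\hat C_nT^{\frac12},\quad
b=\frac1n\sum_{i=1}^nY_iT^{\frac12}X_i,\quad W=\frac1n\sum_{i=1}^n\epsilon_iT^{\frac12}X_i .
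\]
Let $(\xi_i,e_i)$ and $(\hat\xi_j,\hat e_j)$ be the eigenpairs of $\Lambda$ and $\hL$ with positive eigenvalues, in decreasing order. We regard both operators as acting on the closed span $H_0$ of the $e_i$, which contains $T^{1/2}X$ almost surely. Set $F_x=1_{[0,x]}(\Lambda)$ and $\hat F_x=1_{[0,x]}(\hL)$.

If $\beta^*=T^{1/2}f$ with $f\in H_0$, then $b=\hL f+W$, and
\[
\langle b,\hat e_j\rangle=(\hat\xi_j/n)^{\frac12}y_j,\qquad y_j=\tau_j+\zeta_j,\qquad \tau_j=(n\hat\xi_j)^{\frac12}\langle f,\hat e_j\rangle .
\]
Given the design $X_1,\dots,X_n$, the $\zeta_j$ are independent standard normal variables. Fix $\ell\in\{0,1\}$ and define
\[
\mu=\sum_jy_j^2\,\delta_{\hat\xi_j},\qquad d\nu(x)=x^{\ell+1}d\mu(x).
\]
The $m$-th CG iterate is $\hat\beta_m=T^{1/2}\hat f_m$ with $\hat f_m=q_m(\hL)b$, where the residual polynomial $p_m(x)=1-xq_m(x)$ minimizes $\int p^2x^\ell d\mu$ subject to $\deg p\le m$ and $p(0)=1$. For $\ell=1$ this is the estimator of \cite{GSS}. For $\ell=0$ it is least squares over the same Krylov space, that is, PLS. The iteration ends when $m$ reaches the number $\bar m\le n$ of atoms of $\mu$. Note that $p_m$ depends on the responses only through the $|y_j|$.

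We write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$, and $K_m=\sum_{j<m}\|p_j\|_\nu^{-2}$. The following classical facts hold for every integer $\ell\ge0$.

\begin{lemma}[\cite{Chi,Hanke,Nem}]\label{lem:poly}
Let $1\le m\le\bar m$.
\begin{enumerate}
\item The polynomial $p_m$ is $\nu$-orthogonal to all polynomials of lower degree. It has simple zeros $0<x_{1,m}<\dots<x_{m,m}$, and $x_{1,m}$ decreases with $m$. (We set $x_{1,0}=\infty$.)
\item With $u=x_{1,m}$, we have $0\le p_m(x)\le1-x/u$ on $[0,u]$, and
\[
\int_{x>u}p_m^2x^\ell d\mu\le\frac{\nu([0,u))}u,\qquad \int p_m^2x^jd\mu\le\int_{x<u}x^jd\mu\quad(0\le j\le\ell).
\]
\item The minimum of $\|P\|_\nu^2$ subject to $\deg P<m$ and $P(0)=1$ is $1/K_m$. The zeros $z_k$ of the minimizer satisfy $x_{k,m-1}<z_k<x_{k+1,m}$ for $1\le k<m$.
\end{enumerate}
\end{lemma}
\noindent
Both integral bounds in (2) follow from $\int p_m^2(x-u)^{-1}d\nu=0$ by splitting the integral at $u$.

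A statement holds \emph{with high probability} (w.h.p.) if, for each $\delta>0$, it holds with probability at least $1-\delta$ for all large $n$. The constants $c,c_1,\dots$ and those in $\lesssim$ and $\asymp$ may depend on $\delta$, $\alpha$ and the model, but not on $n$, $m$ or the slope in the class defined below.

\section{The Main Results}\label{sec:main}
\noindent
We begin with the three assumptions of \cite{GSS}.\vspace{1mm}

\noindent\textbf{Assumption 1.} (\textit{Source Condition}) For some $\alpha\ge0$, the slope belongs to
$\mathcal B_\alpha=\{T^{1/2}f: f=\Lambda^\alpha g,\ g\in H_0,\ \|g\|\le1\}$.\vspace{1mm}

\noindent\textbf{Assumption 2.} (\textit{Decay Condition}) $\xi_i\asymp i^{-1/s}$ for some $s>0$.

Since $\tr\Lambda^{1/2}\le(\tr T\,\tr C)^{1/2}<\infty$, necessarily $s<1/2$.\vspace{1mm}

\noindent\textbf{Assumption 3.} (\textit{Fourth Moment Condition}) $\E\langle X,h\rangle^4\le c_0(\E\langle X,h\rangle^2)^2$ for all $h\in L^2(S)$.\vspace{1mm}

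The next assumption describes how the $L^2$ loss weighs the eigenvectors of $\Lambda$. It does not require $T$ and $C$ to commute.\vspace{1mm}

\noindent\textbf{Assumption 4.} (\textit{Alignment Condition}) There are exponents $0<r<\min\{s,\theta\}$ and an index set $I$ with $\#\{i\in I:\xi_i\ge x\}=c_Ix^{-r}+O(1)$ as $x\to0$, $c_I>0$, such that for all $h\in H_0$ and $x>0$,
\[
\sum_{i\in I}\xi_i^\theta\langle h,e_i\rangle^2\lesssim\|T^{\frac12}h\|^2\lesssim\sum_i\xi_i^\theta\langle h,e_i\rangle^2,\qquad
\sum_{\xi_i\le x}\|T^{\frac12}e_i\|^2\lesssim x^{\theta-r}.
\]

Perfect alignment would be the limiting case $r=s$. The upper bound gives $T^{1/2}=B\Lambda^{\theta/2}$ on $H_0$ with $B$ bounded. Hence $\Lambda^{1-\theta}=B^*CB$ has finite trace, and $\theta<1-s$.\vspace{1mm}

\noindent\textbf{Assumption 5.} (\textit{Regular Spectrum}) $\#\{i:\xi_i\ge x\}=c_\Lambda x^{-s}+O(x^{-r})$ as $x\to0$.\vspace{1mm}

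For an example, let $S$ consist of two intervals, each carrying the periodic Sobolev kernel with eigenvalues $(1+j^2)^{-t/2}$, $j\in\mathbb Z$, where $t>1$. Let the two pieces of $X$ be independent periodic stationary Gaussian curves with spectra $(1+j^2)^{-t_1/2}$ and $(1+j^2)^{-t_2/2}$, where $1<t_1<t_2$. Then Assumptions 2--5 hold with $I$ indexing the second curve and
\begin{equation}\label{eq:example}
s=\frac1{t+t_1},\qquad r=\frac1{t+t_2},\qquad\theta=\frac t{t+t_2}.
\end{equation}

Throughout, we use the notation
\begin{gather*}
\omega=n^{-\frac1{1+s+2\alpha}},\qquad a=\ell-s,\qquad\gamma=\ell+\tfrac12-s,\\
\kappa(d)=\frac{2\alpha+\theta+\gamma d}{1+2\alpha+r+(1+r-\theta+\gamma)d},\qquad d_*=\frac{s-r}{1+r-\theta+\gamma}.
\end{gather*}
Because $\theta<1-s$, we have
\begin{equation}\label{eq:dstar}
1+r-\theta+\gamma>\ell+\tfrac12,\qquad d_*<2(s-r).
\end{equation}
A scale $u$ is \emph{admissible} if $n^{-1+\varepsilon_0}\le u\le\omega$, where $\varepsilon_0>0$ is fixed but may be taken as small as needed.

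Our first theorem is the benchmark. Its proof is the usual bias--variance argument.

\begin{theorem}\label{thm:minimax}
Under Assumptions 1--4, the minimax rate over $\mathcal B_\alpha$ for the squared $L^2$ error, in probability, is $n^{-\kappa(0)}$. It is attained with $\lambda=n^{-1/(1+2\alpha+r)}$ by gradient flow, by spectral cut-off and, if $2\alpha+\theta<2$, by Tikhonov regularization.
\end{theorem}
\begin{proof}
Let $1/n\le\lambda\le1$. Lemma~\ref{lem:design}(2), Assumption 4 and the L\"owner--Heinz inequality give
\begin{equation}\label{eq:T}
\|T^{\frac12}h\|\lesssim\|(\hL+\lambda)^{\frac\theta2}h\|,\qquad
\sum_j\frac{\|T^{\frac12}\hat e_j\|^2}{\hat\xi_j+\lambda}\le2\sum_i\frac{\|T^{\frac12}e_i\|^2}{\xi_i+\lambda}\lesssim\lambda^{\theta-1-r}.
\end{equation}
The three estimators are $\hat\beta=T^{1/2}q(\hL)b$, with $p(x)=1-xq(x)$ equal to $e^{-x/\lambda}$, $1_{[0,\lambda]}(x)$ and $\lambda/(\lambda+x)$. Their error is $T^{1/2}q(\hL)W-T^{1/2}p(\hL)f$. Since $xq(x)^2\lesssim1/(x+\lambda)$, the first term has conditional second moment $\lesssim n^{-1}\lambda^{\theta-1-r}$. For the second we use $\|\hat F_xf\|^2\lesssim x^{2\alpha}+1/(nx)$ from Lemma~\ref{lem:design}(1) and sum over $x=2^k\lambda$, $k\ge0$. Thus w.h.p.
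\begin{equation}\label{eq:linear}
\|\hat\beta-\beta^*\|^2\lesssim\lambda^{2\alpha+\theta}+n^{-1}\lambda^{\theta-1-r},
\end{equation}
which is $\asymp n^{-\kappa(0)}$ for the stated $\lambda$.

For the lower bound take $f=c(n\lambda)^{-1/2}\sum\pm e_i$, the sum running over the $\asymp\lambda^{-r}$ indices $i\in I$ with $\lambda\le\xi_i\le2\lambda$. For small $c$ these slopes lie in $\mathcal B_\alpha$, and their Kullback--Leibler divergences are $\frac n2\|\Lambda^{1/2}(f-f')\|^2\lesssim c^2\lambda^{-r}$. The Varshamov--Gilbert bound, Fano's inequality \cite{Tsy} and Assumption 4 give the claim.
\end{proof}

Next we show that the exponent of \cite{GSS} cannot be improved by any stopping rule.

\begin{theorem}\label{thm:worst}
Let $\alpha>0$, $0<s<1/2$ and $\varepsilon>0$. There are a continuous kernel on $[0,1]$, a Gaussian process $X$ satisfying Assumptions 2 and 3, and slopes $\beta^*_n\in\mathcal B_\alpha$ such that, for $\ell=0$ and for $\ell=1$,
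\[
\mathbb P\Big(\min_{m\ge0}\|\hat\beta_m-\beta_n^*\|\ge n^{-\frac\alpha{1+s+2\alpha}-\varepsilon}\Big)\longrightarrow1 .
\]
In the same model, gradient flow has error $\lesssim n^{-\frac\alpha{1+2\alpha}}$ w.h.p., uniformly over $\mathcal B_\alpha$.
\end{theorem}
\begin{proof}
Fix $r>0$ with $r\le\min\{\frac1{40},\frac12-s\}$, $7r<\varepsilon$ and $13r<s/(1+s+2\alpha)$. Put $\theta=2r$ and $\Gamma=2^{1/r}$. Let $T$ and $C$ be diagonal in the cosine basis, with $\Lambda$ having two families of eigenvalues.
\begin{itemize}
\item The numbers $j^{-1/r}$, $j\ge1$, form the family $I$. On it $T=\Lambda^\theta$ and $C=\Lambda^{1-\theta}$.
\item The \emph{clusters} $\Gamma^{-k}$, $k\ge0$, have multiplicity $\lceil\Gamma^{ks}\rceil$. On them $T=C=\Lambda^{1/2}$.
\end{itemize}
Both operators have finite trace, the kernel is continuous, and Assumptions 2--4 hold for centred Gaussian $X$. Since $\kappa(0)\ge2\alpha/(1+2\alpha)$, Theorem~\ref{thm:minimax} gives the last claim.

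Each $\Gamma^{-k}$ also occurs in the family $I$. We call the other members of that family \emph{isolated}, and we call the intervals $[2\Gamma^{-k},\frac12\Gamma^{1-k}]$ \emph{gaps}. Let $v$ be the largest cluster value below $\omega/\log n$, and take $f=v^\alpha e_{i_0}$, where $i_0\in I$ and $\xi_{i_0}=v$. It suffices to show that w.h.p.
\begin{equation}\label{eq:goal}
\err^2\gtrsim\omega^{2\alpha}n^{-14r}\quad\text{for all }m .
\end{equation}
Write $u=x_{1,m}$ and $\lambda=n^{-1+13r}$.

If $u\ge\omega$, Lemma~\ref{lem:zeros} shows that $p_m(v)\ge\frac12$ and that Lemma~\ref{lem:bias} applies with $M=Q=1$. As $nv^{1+2\alpha+r}/\log n\to\infty$, we get $\err^2\gtrsim v^{2\alpha+2r}$. If $u\le\lambda$, Lemma~\ref{lem:late} gives $\err^2\gtrsim n^{-1}\lambda^{r-1}\ge n^{-14r}$. Both bounds imply \eqref{eq:goal}. From now on $\lambda<u<\omega$.\vspace{2mm}

\noindent\textit{Step 1: the residual polynomial is large somewhere.} In this step we measure the spectrum in units of $u$. Let $p(x)=p_m(ux)$, let $\bar\nu$ be the image of $u^{-a-1}\nu$ under $x\mapsto x/u$, and put $V=u^{-r}\le n^r$. Let $N(y)$ be the number of zeros of $p$ in $[0,y]$. The first zero is $1$. By Lemmas~\ref{lem:poly}, \ref{lem:measure} and \ref{lem:zeros},
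\begin{equation}\label{eq:basic}
N(y)\lesssim y^{\frac12},\qquad p\ge\tfrac12\text{ on }[0,c],\qquad\bar\nu([0,c])\gtrsim1,\qquad\int_{x>1}\frac{p^2}x\,d\bar\nu\lesssim1 .
\end{equation}
We claim that
\begin{equation}\label{eq:large}
\sup_{[0,V]}|p'|^2\gtrsim u^{-s}n^{-5r}.
\end{equation}

Suppose first that a gap inside $[0,V]$ contains two zeros $x'<x''$. By Lemma~\ref{lem:design}(1), this gap contains $\lesssim n^r$ empirical eigenvalues, and by \eqref{eq:overlap} their $\tau_j^2$ sum to $O(1)$. By Lemma~\ref{lem:measure}(1), its $\bar\nu$-measure is therefore $\lesssim u^sV^2n^r$. Orthogonality gives
\[
\int\frac{p(x)^2}{(x-x')(x-x'')}\,d\bar\nu(x)=0 .
\]
The integrand is negative only on $(x',x'')$, where its modulus is at most $\sup_{[0,V]}|p'|^2$. The interval $[0,c]$ contributes $\gtrsim V^{-2}$. This proves \eqref{eq:large}.

Suppose now that every gap inside $[0,V]$ contains at most one zero, and let $y_0=V^{1/16}$. For each fixed $k_0$, we have $N(y_0)\ge k_0$ when $n$ is large. Otherwise some cluster $w\in[y_0^{1/4},y_0^{1/3}]$ would have no zero in $[w/4,4w]$, since the number of such clusters tends to infinity. The reciprocals of the zeros beyond $y_0$ sum to $O(y_0^{-1/2})$, so $|p|\gtrsim2^{-k_0}w$ on $[w/2,2w]$. By Lemma~\ref{lem:measure}(1), this cluster would contribute $\gtrsim4^{-k_0}w^{2+a}\to\infty$ to the integral in \eqref{eq:basic}, which is impossible.

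Let $y$ maximize $N(y)y^{-3/4}$ over $y\ge y_0^2$. By \eqref{eq:basic}, $y\lesssim V^{3/8}$. Let $w$ be the cluster with $w/2\le y<\Gamma w/2$. The gap $[2w,\Gamma w/2]$ contains at most one zero, so $N(y)\le2N(2w)$. Thus $N(y')\le2N(2w)(2y'/w)^{3/4}$ for $y'\ge\Gamma w/2$, and the reciprocals of the zeros beyond this gap sum to at most $16N(2w)\Gamma^{-1/4}/w$.

Choose $x\in\{8w,16w\}$ so that the factor of $p(x)$ coming from a zero in $(2w,\Gamma w/2]$, if there is one, has modulus at least $\frac13$. As $\Gamma\ge2^{40}$, the zeros beyond the gap together contribute a factor of at least $e^{-N(2w)/2}$. Each zero in $[0,2w]$ contributes at least $3$, and each zero in $[0,y_0]$ at least $3y_0/\Gamma$. Therefore $|p(x)|\ge\frac13(y_0/\Gamma)^{k_0}\ge n$ for a large enough $k_0$. This again gives \eqref{eq:large}.\vspace{2mm}

\noindent\textit{Step 2: it is large at an isolated eigenvalue.} Let $\xi_i\gtrsim u$ be isolated. By Lemma~\ref{lem:design}(1) and \eqref{eq:overlap},
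\begin{equation}\label{eq:isolated}
|\hat\xi_j^{\frac12}-\xi_i^{\frac12}|\gtrsim n^{-r}(\hat\xi_j+\xi_i)^{\frac12}\quad(j\ne i),\qquad|\langle e_i,\hat e_i\rangle|\ge\tfrac12 .
\end{equation}
At most $n^r$ isolated eigenvalues exceed $1/n$, so w.h.p.\ all those considered here have $|y_i|\ge n^{-2r}$.

In the range $[\frac14,2V^{1/2}]$, the corresponding points $(\hat\xi_i/u)^{1/2}$ have spacing $\lesssim V^{1/2}(uV)^r\to0$. Apply Lemma~\ref{lem:sampling} to $G(z)=p(z^2)$, for $1\le Z\le V^{1/2}$, with the counting measure of $O(Z)$ suitably chosen such points. The function $p'$ is bounded on $[0,1]$, the right side of \eqref{eq:large} tends to infinity, and the $H^2$ norm dominates $\sup|G'|$. Hence there is an isolated eigenvalue with
\[
u\lesssim\xi_i\lesssim uV\qquad\text{and}\qquad p_m(\hat\xi_i)^2\gtrsim u^{-s}n^{-6r}.
\]

\noindent\textit{Step 3: the error.} For this $i$, expand
\[
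\sqrt n\,\langle e_i,p_m(\hL)b\rangle=\sum_j\langle e_i,\hat e_j\rangle\,p_m(\hat\xi_j)\,\hat\xi_j^{\frac12}y_j .
\]
The square of the term $j=i$ is $\gtrsim\xi_iu^{-s}n^{-10r}$. By \eqref{eq:overlap}, \eqref{eq:isolated} and Cauchy--Schwarz, the square of the remaining sum is
\[
\lesssim n^{2r-1}\int p_m^2\frac x{x+u}\,d\mu\lesssim n^{2r-1}u^{-s},
\]
where we used Lemmas~\ref{lem:poly}(2) and \ref{lem:measure}(2). This is negligible, as $\xi_i\gtrsim n^{-1+13r}$. Now apply Lemma~\ref{lem:design}(3) with $x=\xi_i$. Its last term is negligible because $u^{-s}\ge n^{13r}$. We conclude that
\[
\err^2\gtrsim\xi_i^{\theta-1}u^{-s}n^{-1-10r}\gtrsim u^{-1-s}n^{-1-13r}\ge\omega^{2\alpha}n^{-13r}.\qedhere
\]
\end{proof}

We turn to regular spectra. For the upper bounds we use Hanke's stopping rule for the minimal error method \cite{Hanke}, with a randomized threshold. Let $U$ be uniform on $[1,2]$ and independent of the data, and set
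\begin{equation}\label{eq:stop}
\hat m=\min\Big\{m\ge0:\ \sum_{j\le m}\|p_j\|_\nu^{-2}>U\lambda^{-a-1}\Big\}.
\end{equation}
The numbers $\|p_j\|_\nu^2=n\|\hL^{\ell/2}(b-\hL\hat f_j)\|^2$ are computed by the iteration itself.

\begin{theorem}\label{thm:threshold}
Suppose that Assumptions 1--5 hold.
\begin{enumerate}
\item If $2\alpha+\theta\le\gamma$, then CG is minimax: with $\lambda=n^{-1/(1+2\alpha+r)}$ we have $\|\hat\beta_{\hat m}-\beta^*\|^2\lesssim n^{-\kappa(0)}$ w.h.p.
\item If $2\alpha+\theta>\gamma$, then no stopping rule is minimax. More precisely, let $0<d\le d_*$ and $d<2r$. Then $\kappa(d)<\kappa(0)$, and for every $\delta>0$ there is $c>0$ such that, for large $n$,
\[
\sup_{\beta^*\in\mathcal B_\alpha}\mathbb P\Big(\min_{m\ge0}\err^2\ge c\,n^{-\kappa(d)}\Big)\ge1-\delta .
\]
\item If $2\alpha+\theta>\gamma$ and $d_*<2r$, then the exact rate of CG is $n^{-\kappa(d_*)}$: with $\lambda=\omega^{1+d_*}$ we have $\|\hat\beta_{\hat m}-\beta^*\|^2\lesssim n^{-\kappa(d_*)}$ w.h.p. The condition $d_*<2r$ holds whenever $r\ge s/(2\ell+2)$.
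\end{enumerate}
\end{theorem}
\begin{proof}
\textit{The lower bound.} The number $\kappa(d)$ is a weighted mediant of $\kappa(0)$ and $\gamma/(1+r-\theta+\gamma)$. The latter is smaller than $\kappa(0)$ exactly when $\gamma<2\alpha+\theta$. Define $v$ and $\lambda$ by
\[
n\,v^{1+2\alpha+r+(1+r-\theta+\gamma)d}=1,\qquad\lambda=v^{1+d}.
\]
Then $v\le\omega$, with equality for $d=d_*$. The scale $\lambda$ is admissible by \eqref{eq:dstar} and $d<2r$. Moreover,
\begin{equation}\label{eq:balance}
n^{-\kappa(d)}=n^{-1}\lambda^{\theta-1-r}=v^{2\alpha+\theta}(v/\lambda)^{-\gamma}.
\end{equation}
Take the slope given by Lemma~\ref{lem:energy}. If $x_{1,m}\le\lambda$, the bound is Lemma~\ref{lem:late}. Otherwise put $Q=v/\min\{x_{1,m},v\}\le v/\lambda$. Lemmas~\ref{lem:bias} and \ref{lem:energy} give
\[
v^{2\alpha+\theta}Q^{-\gamma}\lesssim\err^2+(1+Q^{-a})\,n^{-1}v^{\theta-1-r}\log n .
\]
The ratio of the last term to the left side is $(Q^\gamma+Q^{1/2})(v/\lambda)^{-(1+r-\theta+\gamma)}\log n$, which tends to $0$ by \eqref{eq:dstar}. Now \eqref{eq:balance} proves (2).\vspace{2mm}

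\noindent\textit{The upper bounds.} Let $\bar\gamma=\min\{\gamma,2\alpha+\theta\}$. In both (1) and (3), $\lambda=\omega^{1+d}$ is admissible, with $d=(s-r)/(1+r-\theta+\bar\gamma)<2(s-r)$. The claimed rate is
\[
\rho_n=n^{-1}\lambda^{\theta-1-r}=\omega^{2\alpha+\theta}(\lambda/\omega)^{\bar\gamma}=\max_{\lambda\le x\le\omega}x^{2\alpha+\theta}(\lambda/x)^\gamma .
\]
Let $\mathcal G$ be the $\sigma$-field generated by the design, the $|y_j|$ and $U$. The function $\phi=1_{[0,\lambda]}-p_{\hat m}$ is $\mathcal G$-measurable. Given $\mathcal G$, the $y_j$ are independent with means $\bar y_j=|y_j|\tanh(\tau_j|y_j|)$. Given the design,
\begin{equation}\label{eq:signs}
\E(y_j-\bar y_j)^2\le1,\qquad\E\,\bar y_j^2\le\E\min\{\tau_j^2y_j^4,\,y_j^2\}\lesssim\tau_j^2 .
\end{equation}
Let $\tilde\beta$ be the spectral cut-off estimator at $\lambda$. Its squared error is $\lesssim\rho_n$ by \eqref{eq:linear}. With $w_j=\phi(\hat\xi_j)(n\hat\xi_j)^{-1/2}T^{1/2}\hat e_j$,
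\[
\hat\beta_{\hat m}-\tilde\beta=\underbrace{\sum_{\hat\xi_j\le\omega}(y_j-\bar y_j)w_j}_{\textit{Term-1}}+\underbrace{\sum_{\hat\xi_j\le\omega}\bar y_jw_j}_{\textit{Term-2}}+\underbrace{\sum_{\hat\xi_j>\omega}y_jw_j}_{\textit{Term-3}} .
\]
We fix a design satisfying Lemma~\ref{lem:design}(1)--(2) and bound the second moment of each term on the event of Lemma~\ref{lem:average}. That event depends only on $\mu$. On it,
\[
\E_U\phi(x)^2\lesssim\min\{x/\lambda,(x/\lambda)^{-\gamma}\},\qquad0<x\le\omega .
\]

\noindent\textit{Estimation of Term-1:} The cross terms vanish given $\mathcal G$. By \eqref{eq:signs} and \eqref{eq:T}, the second moment is $\lesssim n^{-1}\sum_j\|T^{1/2}\hat e_j\|^2/(\hat\xi_j+\lambda)\lesssim\rho_n$.\vspace{1mm}

\noindent\textit{Estimation of Term-2:} Let $x=2^k\lambda$, $k\ge0$. By Lemma~\ref{lem:design}(1), $\|(\hat F_x-\hat F_{x/2})f\|^2\lesssim\sigma_kx^{2\alpha}+1/(nx)$ with $\sum_k\sigma_k\lesssim1$. For $\alpha>0$ one takes $\sigma_k=x^{-2\alpha}\|F_{4x}f\|^2$, and for $\alpha=0$ the claim is immediate. Also $\|\hat F_\lambda f\|^2\lesssim\lambda^{2\alpha}+1/(n\lambda)$. By \eqref{eq:T} and \eqref{eq:signs}, the second moment is
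\[
\lesssim\sum_{\hat\xi_j\le\omega}(\hat\xi_j+\lambda)^\theta(1+\hat\xi_j/\lambda)^{-\gamma}\langle f,\hat e_j\rangle^2\lesssim\rho_n+n^{-1}\lambda^{\theta-1}\lesssim\rho_n .
\]

\noindent\textit{Estimation of Term-3:} By \eqref{eq:T} and the last bound in Lemma~\ref{lem:average}, summed over dyadic intervals, the second moment is
\[
\lesssim\frac1n\,\E_U\int_{x>\omega}x^{\theta-2-\ell}p_{\hat m}^2\,d\nu\lesssim\frac1n\lambda^\gamma\omega^{\theta-\frac32-\ell}=\omega^{2\alpha+\theta}(\lambda/\omega)^\gamma\le\rho_n .
\]
Markov's inequality gives both upper bounds. The last sentence of (3) follows from \eqref{eq:dstar}.
\end{proof}

In example \eqref{eq:example}, take $t=4$, $t_1=2$ and $t_2=4$. This is a second-order Sobolev penalty, with predictors as rough as Brownian motion and its integral. The method of \cite{GSS} is minimax exactly for $\alpha\le5/12$. PLS is not minimax even on the Sobolev ball $\mathcal B_0$, where its exact exponent is $71/161<4/9$. The loss is small in this example, whereas in Theorem~\ref{thm:worst} it is essentially the largest that the upper bound of \cite{GSS} allows.

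The exponent $\gamma$ has a classical meaning. Near the origin the noise makes $\nu$ resemble the Jacobi weight $x^a\,dx$, and the squares of Jacobi polynomials decay like $x^{-\gamma}$ away from the endpoint \cite{Sze}. This decay causes the finite qualification of Brakhage's semi-iterative methods \cite{Bra}. Theorem~\ref{thm:threshold} shows that random noise imposes it on CG.

When $2\alpha+\theta>\gamma$ and $d_*\ge2r$, we prove a polynomial loss but do not determine its exact exponent. As in \cite{GSS}, the stopping threshold depends on the parameters of the model.

\section{Supplementary Results}\label{sec:supp}
\noindent
Assumptions 1--4 are in force throughout this section. We often use the identity
\begin{equation}\label{eq:overlap}
\langle e_i,(\hL^{\frac12}-\Lambda^{\frac12})\hat e_j\rangle=(\hat\xi_j^{\frac12}-\xi_i^{\frac12})\langle e_i,\hat e_j\rangle ,
\end{equation}
which also holds for null vectors of $\hL$. The same computation shows that a $1$-Lipschitz function does not increase the Hilbert--Schmidt distance between compact self-adjoint operators. Let $\Pi_x$ be the projector onto the span of $\{e_i:i\in I,\ \xi_i\le x\}$, and let $u_0=(n/\log n)^{-1/(2s)}$. Note that $u_0=o(1/n)$.

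\begin{lemma}\label{lem:design}
The following hold w.h.p.
\begin{enumerate}
\item $\|\hL^{1/2}-\Lambda^{1/2}\|_{HS}\lesssim n^{-1/2}$. Consequently $|\hat\xi_j^{1/2}-\xi_j^{1/2}|\lesssim n^{-1/2}$ for all $j$ (with $\hat\xi_j=0$ beyond the rank), and $\|\hat F_xf\|^2\lesssim\|F_{4x}f\|^2+1/(nx)$ for all $x>0$.
\item $\frac12(\Lambda+x)\preceq\hL+x\preceq2(\Lambda+x)$ for all $x\ge u_0$.
\item For all $x\in[1/n,1]$ and all $m$,
\begin{gather*}
\|\Pi_xW\|^2+\|\Pi_xT^{\frac12}(\hat C_n-C)\|^2\lesssim n^{-1}x^{1-r}\log n,\\
\|\Pi_xp_m(\hL)b\|^2\lesssim x^{2-\theta}\err^2+n^{-1}x^{1-r}\log n .
\end{gather*}
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $\Delta=\hL-\Lambda$. In the basis $(e_i)$, Assumption 3 gives
\begin{equation}\label{eq:entries}
\E\Delta_{ij}^2\le c_0\xi_i\xi_j/n .
\end{equation}
Put $\Sigma_{ij}=\Delta_{ij}/(\xi_i^{1/2}+\xi_j^{1/2})$. Then $\E\|\Sigma\|_{HS}^2\le c_0(\tr\Lambda^{1/2})^2/(4n)$ and $(\Lambda^{1/2}+\Sigma)^2=\hL+\Sigma^2$. The Powers--St\o rmer inequality \cite{PS} states that $\|A-B\|_{HS}^2\le\tr|A^2-B^2|$ for $A,B\succeq0$. It shows that $|\Lambda^{1/2}+\Sigma|$ is within Hilbert--Schmidt distance $\|\Sigma\|_{HS}$ of $\hL^{1/2}$. It is within the same distance of $\Lambda^{1/2}$, since $|\cdot|$ is $1$-Lipschitz. Markov's inequality gives the first claim, and Weyl's inequality the second. The third holds because \eqref{eq:overlap} gives $\|\hat F_x(1-F_{4x})\|_{HS}\lesssim(nx)^{-1/2}$.

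(2) By \eqref{eq:entries}, $\E\|(\Lambda+u_0)^{-1/2}\Delta(\Lambda+u_0)^{-1/2}\|_{HS}^2\lesssim u_0^{-2s}/n\to0$.

(3) By Assumption 3, the left side of the first inequality has expectation at most $n^{-1}(1+c_0\tr C)\tr(\Pi_x\Lambda)\lesssim n^{-1}x^{1-r}$. Apply Markov's inequality at the $O(\log n)$ dyadic values of $x$. For the second, put $h=\hat f_m-f$ and write
\[
p_m(\hL)b=W-\Lambda h-T^{\frac12}(\hat C_n-C)T^{\frac12}h .
\]
Assumption 4 gives $\|\Pi_x\Lambda h\|^2\lesssim x^{2-\theta}\|T^{1/2}h\|^2$, and $n^{-1}x^{1-r}\log n\lesssim x^{2-\theta}$ because $\theta>r$.
\end{proof}

For $u>0$, let $\nu_u$ be the image of $u^{-a-1}\nu$ under $x\mapsto z=(x/u)^{1/2}$. Let $\nu_u^0$ be the same measure with $\zeta_j$ in place of $y_j$. Under Assumption 5 we compare them with $d\nu_*=2sc_\Lambda z^{2\gamma}dz$. For $Z=1,2,4,\dots$ and a measure $\varrho$, put
\[
D_Z(\varrho)=Z^{-2\gamma}\sup_J|\varrho(J)-\nu_*(J)| ,
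\]
where $J$ runs over the intervals of length at most $1$ in $[Z/2,Z]$, or in $[0,1]$ if $Z=1$.

\begin{lemma}\label{lem:measure}
The following hold w.h.p.
\begin{enumerate}
\item For every interval $J$ containing $N_J$ of the $\hat\xi_j$, both $|\sum_{\hat\xi_j\in J}\zeta_j^2-N_J|$ and $N_J-\mu(J)$ are at most $c(\sqrt{N_J\log n}+\log n)$.
\item For $x\ge n^{-1}\log n$, $\int_{[0,x]}t\,d\mu(t)\lesssim x^{1-s}(1+x/\omega)^{2+2\alpha}$. If also $x\le\omega^{1/2}$, then $\mu([cx,x])\gtrsim x^{-s}$. In particular, $\nu([0,x])\asymp x^{a+1}$ for $n^{-1}\log n\le x\le\omega$.
\item Let Assumption 5 hold. Let $v\le\omega$ and $0<d<2(s-r)$ be such that $\lambda=v^{1+d}$ is admissible. Then, uniformly in $u\in[\lambda,v]$ and $1\le Z\le(v/u)^{1/2}\log n$, we have $D_Z(\nu_u^0)\le n^{-c}$, and $\nu_u(J)\gtrsim Z^{2\gamma}$ for all intervals $J\subset[Z/4,2Z]$ of any fixed length.
\end{enumerate}
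\end{lemma}
\begin{proof}
(1) Apply the $\chi^2$ tail bound to at most $n^2$ index sets, and note that $y_j^2$ stochastically dominates $\zeta_j^2$.

(2) The function $\min\{\cdot,x^{1/2}\}$ is $1$-Lipschitz, so Lemma~\ref{lem:design}(1) gives $\sum_j\min\{\hat\xi_j,x\}\lesssim x^{1-s}+1/n$. Applying (1) on dyadic intervals, we get $\sum_{\hat\xi_j\le x}\hat\xi_j\zeta_j^2\lesssim x^{1-s}+x\log n$. Also
\begin{equation}\label{eq:tau}
\sum_{\hat\xi_j\le x}\tau_j^2\le nx\|\hat F_xf\|^2\lesssim nx\|F_{4x}f\|^2+1\lesssim nx^{1+2\alpha}+1 .
\end{equation}
These give the upper bound. For small $c$, the interval $[cx,x]$ contains $\gtrsim x^{-s}$ of the $\hat\xi_j$, and (1) gives the lower bound.

(3) By Lemma~\ref{lem:design}(1), for $n^{-1}\log n\le x\le1$ the number of $\hat\xi_j\ge x$ is
\[
c_\Lambda x^{-s}+O\big(x^{-r}+x^{-s}(nx)^{-\frac12}\big).
\]
For $x=uZ^2$, the main term assigns $\asymp x^{-s}/Z$ eigenvalues to a unit $z$-interval at $z\asymp Z$. Hence (1) and summation by parts give, for $Z\ge2$,
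\[
D_Z(\nu_u^0)\lesssim Zx^{s-r}+(nu)^{-\frac12}+(Zx^s\log n)^{\frac12}.
\]
This is polynomially small, since $Zx^{s-r}\le v^{s-r-d/2}\log^2n$. For $Z=1$, sum the same estimate over dyadic subintervals, and use (2) with $f=0$ below $n^{-1}\log n$. The lower bound on $\nu_u(J)$ follows from the same count and the one-sided part of (1).
\end{proof}

We say that a polynomial $p=\prod_k(1-x/x_k)$ has \emph{property} $(P_u)$ if $x_k\gtrsim uk^2$ for all $k$. This implies
\[
|p(uz^2)|\le e^{c_1|z|}\quad(z\in\mathbb C),\qquad\tfrac12\le p\le1\text{ on }[0,cu].
\]
The next lemma uses only the conclusion of Lemma~\ref{lem:measure}(2).

\begin{lemma}\label{lem:zeros}
W.h.p., for all admissible $u$ and all $m$, the polynomial $p_m$ has property $(P_u)$ if either $K_m\le u^{-a-1}$ or $x_{1,m}\ge u$.
\end{lemma}
\begin{proof}
Let $m\ge1$, and let $\pi$ be the minimizer in Lemma~\ref{lem:poly}(3), with zeros $z_k$.

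Suppose first that $K_m\le u^{-a-1}$, so that $\|\pi\|_\nu^2\ge u^{a+1}$. Lemma~\ref{lem:poly}(2) with $\ell+1$ in place of $\ell$ gives $\|\pi\|_\nu^2\le\nu([0,z_1))$. Thus $z_1\gtrsim u$. Fix an integer $N\ge\alpha+3$. For $k\ge4N$, put $t=z_k$ and $j=\lfloor k/(4N)\rfloor$. With the Chebyshev polynomial $\mathsf T_j$, define
\[
R(x)=\frac{1-\mathsf T_j(1-x/t)}{j^2x/t},\qquad\tilde\pi(x)=R(x)^N\Big(1-\frac x{2t}\Big)^{k-Nj}\prod_{i>k}\Big(1-\frac x{z_i}\Big).
\]
Then $\tilde\pi(0)=1$ and $\deg\tilde\pi<m$. On $[0,2t]$ we have $|\tilde\pi|\le\min\{1,2t/(j^2x)\}^N$. For $x\ge2t$, put $w=x/t-1$. Then $|R|\le(2w)^j$ and $|1-x/(2t)|\le w/2$, while each of the first $k$ factors of $\pi$ has modulus at least $w$. So $|\tilde\pi|\le\frac12|\pi|$ there. By minimality of $\pi$,
\[
\tfrac34u^{a+1}\le\int\min\{1,2t/(j^2x)\}^{2N}d\nu .
\]
If $2t/j^2\le cu$, the right side is $\lesssim(cu)^{a+1}$ by Lemma~\ref{lem:measure}(2), which is impossible for small $c$. Hence $z_k\gtrsim uk^2$ for all $k$. By interlacing, $x_{k,m}\gtrsim uk^2$ for $k\ge2$.

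It remains to treat $x_1=x_{1,m}$. The polynomial $P=p_m/(1-x/x_1)$ lies in $[\frac12,1]$ on $[0,cu]$, and $\int(x-x_1)P^2d\nu=0$. Choose $c'$ with $\nu([c'u,cu])\gtrsim u^{a+1}$. Either $x_1\ge c'u/2$, or
\[
x_1\,\nu([0,cu])\ge\tfrac18c'u\,\nu([c'u,cu]).
\]
In both cases $x_1\gtrsim u$.

For the second case, we show that $K_m>u^{-a-1}$ implies $x_{1,m}<M^2u$ for a large constant $M$. As $x_{1,m}$ decreases, we may take the first such $m$. Then $p_{m-1}$ has property $(P_u)$, and $z_k\ge x_{k,m-1}\ge\max\{x_{1,m},cuk^2\}$. If $x_{1,m}\ge M^2u$, then $\sum_k1/z_k\lesssim1/(Mu)$, so $\pi\ge\frac12$ on $[0,cMu]$. This gives $u^{a+1}>\|\pi\|_\nu^2\gtrsim(Mu)^{a+1}$, which is false for large $M$. Applying this with $u/M^2$ in place of $u$ reduces the second case to the first.
\end{proof}

The following deterministic lemma recovers a polynomial from its values on the spectrum.

\begin{lemma}\label{lem:sampling}
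Let $G$ be a real polynomial with $|G(z)|\le c_1e^{c_1|z|}$ on $\mathbb C$. There is $\eta_0>0$, depending only on $c_1$, with the following property. If $Z\ge1$ and the measure $\varrho$ gives mass at least $1$ to every subinterval of $[Z/4,2Z]$ of length $\eta_0$, then
\[
\|G\|_{H^2[Z/2,Z]}^2:=\int_{Z/2}^Z(G^2+G'^2+G''^2)\,dz\lesssim\int_{Z/4}^{2Z}(G^2+e^{-2Z})\,d\varrho .
\]
In particular, in the setting of Lemma~\ref{lem:measure}(3),
\begin{equation}\label{eq:sampling}
\|G\|_{H^2[Z/2,Z]}^2\lesssim Z^{-2\gamma}\int_{Z/4}^{2Z}G^2\,d\nu_u+e^{-Z}.
\end{equation}
\end{lemma}
\begin{proof}
By Cauchy's estimates on $|z|=8Z$, the Taylor polynomial $P$ of $G$ of a degree $k\asymp Z$ approximates $G$ and its first two derivatives within $e^{-Z}$ on $[0,2Z]$. So it suffices to treat $P$.

For $z_0\in[Z/2,Z]$, let $w$ be the normal density with mean $z_0$ and variance $\sigma^2=Z^2/(256k)$. Expansion in Hermite polynomials gives, for every polynomial of degree at most $k$,
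\[
\int P'^2w\le\frac k{\sigma^2}\int P^2w,\qquad\int(z-z_0)^2P^2w\le8k\sigma^2\int P^2w .
\]
Here $k/\sigma^2\lesssim1$. Thus $R=Pw^{1/2}$ satisfies $\int R'^2\lesssim\int R^2$, and at least half of $\int R^2$ comes from $|z-z_0|\le Z/4$. Divide that interval into cells $J$ with lengths in $[\eta_0,2\eta_0]$. On each cell,
\[
\int_JR^2\le4\eta_0\inf_JR^2+8\eta_0^2\int_JR'^2 .
\]
For small $\eta_0$ the sum of the last terms can be absorbed. Hence
\[
\int(P^2+P'^2+P''^2)\,w\,dz\lesssim\int R^2dz\lesssim\int_{Z/4}^{2Z}P^2w\,d\varrho .
\]
Now integrate over $z_0$. The integral of $w(z)$ over $z_0\in[Z/2,Z]$ is at most $1$, and is bounded below for $z\in[Z/2,Z]$. Finally, \eqref{eq:sampling} follows because $\nu_u([0,2Z])$ grows polynomially in $Z$ by Lemma~\ref{lem:measure}(2).
\end{proof}

The next two lemmas bound the errors of late and early iterates from below.

\begin{lemma}\label{lem:late}
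Let $\lambda$ be admissible and $F_{4\lambda}f=0$. Then w.h.p.\ every $m$ with $x_{1,m}\le\lambda$ satisfies $\err^2\gtrsim n^{-1}\lambda^{\theta-1-r}$.
\end{lemma}
\begin{proof}
By \eqref{eq:tau}, $\sum_{\hat\xi_j\le\lambda}\tau_j^2\lesssim1$. Put $h=\hat f_m-f$ and $u_1=800u_0$.

Suppose that $x_{1,m}\le u_1$. Since $(n\hat\xi_j)^{1/2}\langle h,\hat e_j\rangle=\zeta_j-p_m(\hat\xi_j)y_j$, Lemma~\ref{lem:poly}(2) gives
\[
2n\langle W,h\rangle\ge\sum_j\zeta_j^2-\int p_m^2\,d\mu\ge\sum_{\hat\xi_j\ge u_1}\zeta_j^2-\sum_{\hat\xi_j<u_1}(2\tau_j\zeta_j+\tau_j^2).
\]
W.h.p.\ the last sum is $O(1)$. The preceding sum is $\gtrsim u_0^{-s}$ by Lemmas~\ref{lem:design}(2) and \ref{lem:measure}(1). On the other hand,
\[
\langle W,h\rangle\le\Big\|\frac1n\sum_i\epsilon_iX_i\Big\|\,\|T^{\frac12}h\|\lesssim n^{-\frac12}\|T^{\frac12}h\| .
\]
So $\|T^{1/2}h\|^2\gtrsim1/\log n$, which exceeds the claimed bound.

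Suppose that $u_1<x_{1,m}\le\lambda$. Choose a dyadic $u$ with $20u\le x_{1,m}<40u$. Let $\Pi$ project onto the $\asymp u^{-r}$ vectors $e_i$ with $i\in I$ and $u\le\xi_i\le2u$. For these, Lemma~\ref{lem:design}(2) gives $\langle\hL e_i,e_i\rangle\le6u$ and $\langle(\hL+u_0)^{-1}e_i,e_i\rangle\le2/u$. By Markov's inequality, at least half of the spectral measure of $e_i$ with respect to $\hL$ lies in $[u/20,20u]$. Let
\[
\mathcal J=\{j:\ u/20\le\hat\xi_j\le20u,\ 1\le|y_j|\le2\}.
\]
The relevant $\tau_j$ are bounded, so Hoeffding's inequality gives $\sum_{j\in\mathcal J}\|\Pi\hat e_j\|^2\gtrsim u^{-r}$ w.h.p., simultaneously for all these dyadic $u$.

Condition on the design, all the $|y_j|$, and the signs of the $y_j$ with $j\notin\mathcal J$. This fixes $p_m$, and $\frac1{800}\le1-p_m(\hat\xi_j)\le1$ for $j\in\mathcal J$. Hence
\[
\Pi h=h_0+\sum_{j\in\mathcal J}\operatorname{sign}(y_j)\,w_j\,\Pi\hat e_j,\qquad w_j\asymp(nu)^{-\frac12},
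\]
with $h_0$ fixed. The signs are independent with variances bounded below, so the conditional mean of $\|\Pi h\|^2$ is $\gtrsim u^{-r}/(nu)$.

By Talagrand's inequality \cite[Corollary 4.10]{Led}, a convex $L$-Lipschitz function of independent variables in $[-1,1]$ deviates from its median by $t$ or more with probability at most $4e^{-t^2/(16L^2)}$. For $\|\Pi h\|$ we have $L\lesssim(nu)^{-1/2}$. Thus $\|\Pi h\|^2\gtrsim n^{-1}u^{-1-r}$ except with probability $4\exp(-cu^{-r})$. Take a union bound over $m\le n$, and use $\|T^{1/2}h\|^2\gtrsim u^\theta\|\Pi h\|^2$ and $u\le\lambda$.
\end{proof}

\begin{lemma}\label{lem:bias}
Let $v$ be admissible, let $M\ge1$ be fixed, and let $f$ lie in the span of the $e_i$ with $i\in I'=\{i\in I:v/M\le\xi_i\le Mv\}$. W.h.p.\ the following holds for every $m$. If $u=\min\{x_{1,m},v\}$ is admissible, $Q=v/u$, and
\begin{equation}\label{eq:sup}
p_m(x)^2+Q^{-1}x^2p_m'(x)^2\lesssim Q^{-a}\quad\text{on }[v/(2M),2Mv],
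\end{equation}
then
\[
v^\theta\|p_m(\Lambda)f\|^2\lesssim\err^2+(1+Q^{-a})\,n^{-1}v^{\theta-1-r}\log n .
\]
\end{lemma}
\begin{proof}
Write $p=p_m$, and let $\Pi$ project onto the $e_i$ with $i\in I'$. By \eqref{eq:entries}, $\E\|\Pi\Delta(\Lambda+v)^{-1/2}\|_{HS}^2\lesssim n^{-1}v^{1-r-s}$. With Lemma~\ref{lem:design}(2), this gives w.h.p.
\begin{equation}\label{eq:rows}
\sum_{i\in I'}\sum_j\frac{(\hat\xi_j-\xi_i)^2}{\hat\xi_j+v}\langle e_i,\hat e_j\rangle^2\lesssim n^{-1}v^{1-r-s}.
\end{equation}
Since $\sum_j\tau_j^2=n\|\hL^{1/2}f\|^2\lesssim nv^{1+2\alpha}+1\lesssim v^{-s}$, Lemma~\ref{lem:measure} gives $\int\frac x{x+v}d\mu\lesssim v^{-s}$. Moreover,
\[
\int p^2\frac x{x+v}\,d\mu\lesssim v^{-s}Q^{-a}.
\]
To see this, split at $x_{1,m}$ and use Lemma~\ref{lem:poly}(2). If $x_{1,m}\ge v$, both parts are at most $\int\min\{1,x/v\}d\mu$. If $x_{1,m}=u<v$, they are $\lesssim u^{1-s}/v$ and $\lesssim u^a/v^\ell$.

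Let $p[x,x']$ denote the divided difference. By Cauchy--Schwarz and \eqref{eq:rows},
\[
\|\Pi p(\hL)b-p(\Lambda)\Pi b\|^2\lesssim n^{-2}v^{1-r-s}\max_{i\in I'}\int p[x,\xi_i]^2\,x(x+v)\,d\mu(x).
\]
On $[v/(2M),2Mv]$ we use the derivative bound in \eqref{eq:sup}. Outside this interval, $|x-\xi_i|\gtrsim x+v$. The integral is therefore $\lesssim v^{-s}Q^{1-a}$. As $Qv^{-2s}\le1/u\le n$, the right side is $\lesssim Q^{-a}n^{-1}v^{1-r}$.

Next, $\Pi b-\Lambda f=\Pi W+\Pi T^{1/2}(\hat C_n-C)\beta^*$. So Lemma~\ref{lem:design}(3) and \eqref{eq:sup} give
\[
\|\Pi p(\hL)b-p(\Lambda)\Lambda f\|^2\lesssim Q^{-a}n^{-1}v^{1-r}\log n .
\]
The second inequality of Lemma~\ref{lem:design}(3), with $x=Mv$, completes the proof.
\end{proof}

The last two lemmas show that $p_m^2$ decays at the rate $x^{-\gamma}$. The upper bound holds on average over the stopping index, and the lower bound holds for each index.

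\begin{lemma}\label{lem:average}
In the setting of Lemma~\ref{lem:measure}(3) with $v=\omega$, let $\hat m$ be given by \eqref{eq:stop}. On an event of high probability that depends only on $\mu$, we have $|1-p_{\hat m}(x)|\lesssim x/\lambda$ on $[0,\lambda]$, and
\[
\E_U\,p_{\hat m}(x)^2\lesssim(x/\lambda)^{-\gamma}\quad(\lambda\le x\le\omega),\qquad\E_U\int_{[0,x]}p_{\hat m}^2\,d\nu\lesssim\lambda^\gamma x^{\frac12}\quad(x\ge\lambda).
\]
\end{lemma}
\begin{proof}
We use only Lemma~\ref{lem:measure}(2) and the lower bound in Lemma~\ref{lem:measure}(3). Let $m_1$ be the largest index with $K_{m_1}\le2\lambda^{-a-1}$. Then $\hat m\le m_1$, and by Lemma~\ref{lem:zeros} every $p_m$ with $m\le m_1$ has property $(P_\lambda)$. This gives the first claim. It also gives $\|p_{m_1}\|_\nu^2\gtrsim\lambda^{a+1}$, so $K_{m_1+1}\lesssim\lambda^{-a-1}$.

Given the data, $\hat m=m$ has probability at most $\lambda^{a+1}\|p_m\|_\nu^{-2}$. By orthogonality,
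\[
\E_U\,p_{\hat m}(x)^2\le\Phi(x):=\lambda^{a+1}\sum_{m\le m_1}\frac{p_m(x)^2}{\|p_m\|_\nu^2}=\max_PP(x)^2,
\]
where the maximum is over $\deg P\le m_1$ and $\|P\|_\nu^2\le\lambda^{a+1}$. For such $P$, put $G(z)=P(\lambda z^2)$. Then $\int G^2d\nu_\lambda\le1$. Expanding $P$ in the $p_m$ and using Cauchy--Schwarz gives $|G(z)|\lesssim e^{c_1|z|}$ on $\mathbb C$. Now \eqref{eq:sampling} gives $G^2\lesssim Z^{-2\gamma}$ on $[Z/2,Z]$, which is the second claim.

For the third, let $Z=(x/\lambda)^{1/2}$. The number $\lambda^{-a-1}\int_{[0,x]}\Phi\,d\nu$ is the trace of the quadratic form $\int_{[0,Z]}G^2d\nu_\lambda$ on the span of these $G$ in $L^2(\nu_\lambda)$. If $G$ has norm one and vanishes to order $k$ at $0$, the Schwarz lemma on $|z|\le2Z$ bounds the form by a constant times $e^{c_2Z}4^{-k}$. By the min--max principle, its $(k+1)$-th eigenvalue is $\lesssim\min\{1,e^{c_2Z}4^{-k}\}$. So the trace is $\lesssim Z$.
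\end{proof}

\begin{lemma}\label{lem:energy}
In the setting of Lemma~\ref{lem:measure}(3), suppose also that $d<2r$. Given $\delta>0$, there are constants $M$ and $\eta>0$ such that, with $I'$ as in Lemma~\ref{lem:bias},
\[
f=\eta\,v^\alpha|I'|^{-\frac12}\sum_{i\in I'}e_i
\]
defines a slope in $\mathcal B_\alpha$ with the following property. For large $n$, with probability at least $1-\delta$, every $m$ with $x_{1,m}\ge\lambda$ satisfies \eqref{eq:sup} and $\|p_m(\Lambda)f\|^2\gtrsim v^{2\alpha}Q^{-\gamma}$.
\end{lemma}
\begin{proof}
We shall choose $M$ large and then $\eta\le M^{-\alpha}$ small. If $x_{1,m}\ge v$, then $Q=1$ and both claims follow from property $(P_v)$, provided $M$ is so large that $p_m\ge\frac12$ on $[0,2v/M]$. So let $u=x_{1,m}\in[\lambda,v]$.\vspace{2mm}

\noindent\textit{Step 1: the signal barely changes the measure.} We claim that
\begin{equation}\label{eq:D}
D:=\sum_ZD_Z(\nu_u)\le c_M\eta+o(1),
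\end{equation}
where the sum is over dyadic $Z\le Q^{1/2}\log n$. Let $J$ be an interval in the definition of $D_Z$, let $x=uZ^2$, and put $\sigma_J=Zx^s\sum_j\tau_j^2$, the sum being over $(\hat\xi_j/u)^{1/2}\in J$. By Cauchy--Schwarz and Lemma~\ref{lem:measure}(3),
\[
Z^{-2\gamma}|\nu_u(J)-\nu_u^0(J)|\lesssim\sigma_J^{\frac12}+\sigma_J .
\]
Split $f=f'+f''$, where $f'$ collects the indices with $(\xi_i/u)^{1/2}$ within distance $1$ of $J$.

The part $f'$ vanishes unless $Z\asymp Q^{1/2}$, with constants depending on $M$. Since $d<2r$, it involves a fraction $\lesssim Q^{-1/2}$ of $I'$. So it contributes $\lesssim\eta^2nv^{1+s+2\alpha}\le\eta^2$ to $\sigma_J$. For the indices in $f''$, the weights in \eqref{eq:rows} are $\gtrsim u$. By Cauchy--Schwarz, $f''$ contributes
\[
\lesssim Z^3x^sv^{1-r-s}\le v^{1-r-\frac32d}\log^4n .
\]
This is polynomially small, because $r+\frac12d+d<2r+2(s-r)<1$. Together with Lemma~\ref{lem:measure}(3), this proves \eqref{eq:D}.

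From now on, let $p(x)=p_m(ux)$ and $G(z)=p(z^2)$, and let $\bar\nu$ be the image of $u^{-a-1}\nu$ under $x\mapsto x/u$. The zeros of $p$ satisfy $x_1=1$ and $x_k\gtrsim k^2$. Define
\[
N(t)=\sum_k\frac t{x_k+t},\qquad E(t)=\int\frac{p^2}{x+t}\,d\bar\nu .
\]
Then $N(t)\lesssim t^{1/2}$ and $N(1)\ge\frac12$. Lemma~\ref{lem:poly}(2) and property $(P_u)$ give $E(1)\asymp1$. In Steps 2 and 3 we take $1\le t\le MQ$, and the constants do not depend on $M$ or $\eta$.\vspace{2mm}

\noindent\textit{Step 2: $N(t)\asymp t^{1/2}$.} Summing \eqref{eq:sampling} over dyadic $Z$ gives $\int_1^tp^2x^{a-1}dx\lesssim E(1)+1\lesssim1$. Let $P$ be the Taylor polynomial of $p$ of degree $k=\lceil\log p(-8t)\rceil$. The coefficients of $p$ alternate in sign, so $|p-P|\le1$ on $[0,t]$, and $q=(1-P)/x$ is bounded on $[0,1]$. Therefore $\int_0^tq^2x^{1-s}dx\lesssim1$, while $q(0)\ge1$.

The endpoint value of the Jacobi kernel \cite[\S4.5]{Sze} gives, for every polynomial $q$ of degree less than $k$,
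\[
\int_0^tq^2x^{1-s}dx\gtrsim q(0)^2(t/k^2)^{2-s}.
\]
Hence $t^{1/2}\lesssim\log p(-8t)=\int_0^{8t}N(y)y^{-1}dy$. For small $c$, the part $y\le ct$ can be absorbed. On the rest, $N(y)\le8N(t)$. Thus $N(t)\gtrsim t^{1/2}$.\vspace{2mm}

\noindent\textit{Step 3: $E(t)\asymp t^{-1/2}$.} We use an approximate form of the integration by parts behind the ladder relations for orthogonal polynomials \cite{CI}. For smooth $\varphi$ with $\varphi(0)=0$, put
\[
\psi_\varphi=2pp'\varphi+p^2(\varphi'+a\varphi/x)=x^{-a}(x^ap^2\varphi)' .
\]
Since $pp'=\sum_kp^2/(x-x_k)$ and $\int p^2/(x-x_k)\,d\bar\nu=0$, we have the exact identity
\begin{equation}\label{eq:loop}
\int\psi_\varphi\,d\bar\nu=\int p^2\Big(2\sum_k\varphi[x,x_k]+\varphi'+\frac{a\varphi}x\Big)d\bar\nu .
\end{equation}
For $\varphi_0=\frac t{x+t}-\frac1{x+1}$, the right side equals $\Psi(1)-\Psi(t)$, where
\[
\Psi(t)=\int\Big(2N(t)+a+\frac t{x+t}\Big)\frac{p^2}{x+t}\,d\bar\nu\asymp t^{\frac12}E(t).
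\]
Here we used Step 2, $N(t)\ge\frac12$ and $a>-\frac12$.

Let $V=M't$ with a large constant $M'$. Let $\chi$ be a fixed smooth function equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Split $\varphi_0=\varphi_1+\varphi_2$ with $\varphi_1=\chi(x/V)\varphi_0$.

The function $\varphi_2$ vanishes on $[0,V]$, and $|\varphi_2|+x|\varphi_2'|\lesssim t/x$. Hence $|\varphi_2[x,x']|\lesssim t/((x+V)(x'+V))$. As $E$ decreases, \eqref{eq:loop} gives
\[
\Big|\int\psi_{\varphi_2}\,d\bar\nu\Big|\lesssim\frac tV\,(N(V)+1)\,E(V)\lesssim M'^{-\frac12}\,t^{\frac12}E(t).
\]

For $\varphi_1$ we have $\int_0^\infty\psi_{\varphi_1}x^adx=0$. So, with $\psi(z)=\psi_{\varphi_1}(z^2)$,
\[
\int\psi_{\varphi_1}\,d\bar\nu=\int\psi\,d(\nu_u-\nu_*).
\]
Integration by parts on unit intervals bounds the contribution of $[Z/2,Z]$ by a constant times $D_Z(\nu_u)Z^{2\gamma}\int_{Z/2}^Z(|\psi|+|\psi'|)\,dz$. On that interval,
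\[
|\psi|+|\psi'|\lesssim Z^{-1}\min\{1,t/Z^2\}\,(G^2+G'^2+G''^2).
\]
By \eqref{eq:sampling}, the contribution is $\lesssim D_Z(\nu_u)\min\{1,t/Z^2\}(ZE(Z^2)+1)$. The interval $[0,1]$ contributes $\lesssim D_1(\nu_u)$. With $E^*=\sup_{1\le t\le MQ}t^{1/2}E(t)$, we obtain
\[
|\Psi(t)-\Psi(1)|\lesssim M'^{-\frac12}\,t^{\frac12}E(t)+D\,(E^*+1).
\]
Recall that $\Psi(1)\asymp1$. For large $M'$ and small $D$, this gives first $E^*\lesssim1$ and then $t^{1/2}E(t)\asymp1$.\vspace{2mm}

\noindent\textit{Step 4: conclusion.} The range $x>MQ$ contributes at most $2E(MQ)\lesssim(MQ)^{-1/2}$ to $E(Q)$. The range $x<Q/M$ also contributes $\lesssim(MQ)^{-1/2}$. Indeed, its contribution is at most $2M^{-1}E(Q/M)$ if $Q\ge M$, and at most $Q^{-1}\bar\nu([0,Q/M])\lesssim Q^{-1}(Q/M)^{a+1}$ otherwise. We can therefore fix $M$ so large that, with $J=[(Q/M)^{1/2},(MQ)^{1/2}]$,
\[
\int_JG^2\,d\nu_u\gtrsim Q^{\frac12}.
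\]
By \eqref{eq:sampling} and Step 3, the squared $H^2$ norm of $G$ on $[(Q/(2M))^{1/2},(2MQ)^{1/2}]$ is $\lesssim Q^{1/2-\gamma}=Q^{-a}$. (On $[0,1]$, $G$ and its derivatives are bounded.) The Sobolev inequality now gives \eqref{eq:sup}.

Replacing $\nu_u$ by $\nu_*$ in the last display costs $\lesssim DQ^{1/2}$, by integration by parts as before. So for small $\eta$, \eqref{eq:D} yields $\int_JG^2dz\gtrsim Q^{-a}$.

Finally, by Assumption 4, the counting function of the points $(\xi_i/u)^{1/2}$, $i\in I'$, differs by $O(1)$ from that of a density $\asymp v^{-r}Q^{-1/2}$ on $J$. This density tends to infinity because $d<2r$. One more integration by parts gives
\[
\sum_{i\in I'}p_m(\xi_i)^2\ge\big(cv^{-r}Q^{-\frac12}-O(1)\big)Q^{-a}\gtrsim|I'|\,Q^{-\gamma},
\]
which is the claimed bound on $\|p_m(\Lambda)f\|^2$.
\end{proof}

\end{document}
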